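# From Refutations to Models: QBF Resolution on Savitch Translations of Linear Second-Order Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified Linear Second-Order Datalog¬ captures PSPACE, and it has been proposed to evaluate its queries by compiling them, in the manner of Savitch's theorem, into quantified Boolean formulas (QBFs). We study which of these formulas have short proofs.

Our main result concerns translations in which one universal bit selects a half of the derivation. Every QU-resolution refutation of such a formula yields a circuit that defines a model of the ground program in which the query is false. The circuit has size polynomial in the translation and the refutation. When rule applications can be checked by a circuit, a converse holds: refutations of translations with auxiliary definitions are polynomially equivalent to stage-by-stage models given by circuits and verified in extended resolution.

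We also show that the translation originally proposed needs $2^N-1$ lines of QU-resolution for every failing query, where $N$ is the number of bits in an atom. The one-bit translation without auxiliary state bits needs exponentially many lines for recoloring cycles with three colors. Finally, any small winning strategy yields a model defined with two quantifier blocks. The quantifiers cannot be removed if some disjoint NP pair is inseparable by polynomial-size circuits.

## 1 Introduction

Higher-Order Datalog with negation allows relations as arguments, and its second-order fragment captures EXPTIME (Charalambidis et al. 2025). Charalambidis, Kostopoulos and Rondogiannis (2026), henceforth CKR, showed that stratified programs with one recursive atom per rule capture PSPACE instead. Their motive was practical, and they end with a plan for an implementation. A derivation in a linear program is a path, possibly of exponential length. Halving it repeatedly (Savitch 1970; Stockmeyer and Meyer 1973) gives a QBF of polynomial size, which can be handed to a solver.

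A run of a solver is a proof in some calculus, so the plan depends on which of these formulas have short proofs. The same question arises in planning and model checking, where such formulas have been studied experimentally (Rintanen 2001; Jussila and Biere 2007; Cashmore et al. 2012). We know of no earlier characterization.

We address the question for QU-resolution, which contains Q-resolution, the basic calculus of clause-learning QBF solvers. We consider the translation of CKR, where the universal player copies the endpoints of one half of the path, and the variant where that player selects a half with one bit. If the query succeeds, a proof is nearly as long as the shortest derivation. If it fails, a refutation of the one-bit formula contains a small circuit for a *countermodel*: a set of atoms that is closed under the rules and omits the query. Table 1 collects the results.

*Table 1. Results for QU-resolution and its dual. Atoms have $N$ bits, the path is halved $d\ge N$ times, and $L$ is the length of a shortest derivation.*

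| Translation | Query fails | Query succeeds |
|---|---|---|
| Copying (CKR) | always at least $2^N-1$ lines | at least $(L-1)/d$ lines |
| Selector, no auxiliary state bits | exponential for 3-recoloring of cycles | the same |
| Selector, any encoding | short refutations give small circuit countermodels | the same |
| Selector, definitional encodings | equivalent to certified staged models | the same |

The main result builds on feasible interpolation for resolution (Krajíček 1997; Pudlák 1997) and on the use of interpolants as invariants (McMillan 2003; Henzinger et al. 2004). Those methods work on an unrolled formula, which here has exponential size. Beyersdorff et al. (2017) proved interpolation for QBF calculi when the shared variables are quantified outermost. We need exponentially many cuts through the inner blocks, with consecutive interpolants that fit together. For stronger calculi, Pudlák and Thapen (2026) also read quantified proofs as succinct descriptions of exponentially large resolution proofs.

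Our contributions are the following.

- **Lower Bounds.** We prove the bounds of Table 1. The first row and the last column are applications of the cost technique of Beyersdorff, Blinkhorn and Hinde (2019). The bound for recoloring uses a new adversary argument, which applies even to a program with a 2-CNF countermodel.
- **Extraction of Models.** For every stratified linear second-order program, we turn QU-resolution refutations of selector translations into circuit countermodels. The lower strata may be translated in any correct way.
- **A Matching Converse.** When rule applications are checked by a circuit, we characterize, up to a polynomial, the shortest refutations obtainable by adding definitions to the translation.
- **Limits of Extraction.** Arbitrary winning strategies yield countermodels with two quantifier blocks. Under a standard hardness assumption they do not yield circuits.

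Long-distance resolution and preprocessing are outside the main theorem. They are covered only by the last item, and only when they produce winning strategies.

Sections 2 and 3 define the calculi and translations. Section 4 gives the lower bounds, Section 5 the main theorem, and Section 6 its converse. Section 7 and the Appendix treat stronger proof systems.

## 2 Linear Programs and QBF Proofs: Preliminaries

Fix a stratified linear second-order program, a database with $n$ constants, and a ground query atom $q$. Instantiate the rules in the stratum of $q$ with all individuals and relations, and evaluate the literals from lower strata. This gives the *ground program*, whose rules have at most one body atom. The query succeeds iff $q$ belongs to its least model (CKR, Appendix A).

We write facts as $y\leftarrow\top$. Atoms and $\top$ are coded by strings of $N=\mathrm{poly}(n)$ bits, with each relation argument given by its characteristic vector. For $x,y\in\{0,1\}^N$, write $x\to y$ if $x=y$ or $y\leftarrow x$ is a ground rule. A *derivation* of length $L$ is a sequence $\top=x_0\to\dots\to x_L=q$.

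**Definition 1.** A *countermodel* is a set $M\subseteq\{0,1\}^N$ that contains $\top$, omits $q$, and is closed under $\to$. A *staged model* of depth $d$ is a sequence of sets $M_0,\dots,M_{2^d}$ such that $\top\in M_0$, $q\notin M_{2^d}$, and
$$x\in M_r \text{ and } x\to y \quad\text{imply}\quad y\in M_{r+1}.$$

**Lemma 1.** In a staged model, all but at most $2^N-2$ of the sets $M_0,\dots,M_{2^d-1}$ are countermodels.

*Proof.* Since $\to$ is reflexive, the sets increase. All of them contain $\top$ and omit $q$, so at most $2^N-2$ inclusions are strict. If $M_r=M_{r+1}$, then $M_r$ is closed. ∎

QBFs are prenex, with a matrix in CNF. We read them as games in which an existential and a universal player assign the blocks in order.

**Definition 2.** A *QU-resolution refutation* (Van Gelder 2012) is a sequence of non-tautological clauses, called *lines*, ending with the empty clause $\Box$. Each line is one of the following:

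- an *axiom*, that is, a clause of the matrix;
- the resolvent of two earlier lines on some variable, the *pivot*;
- a clause $C$ obtained by *reduction* from an earlier line $C\vee\ell$, where $\ell$ is universal and no existential variable of $C$ is quantified after $\ell$.

*Q-resolution* (Kleine Büning et al. 1995) allows only existential pivots. A *relaxed* refutation may also use any non-tautological clause implied propositionally by the matrix and the earlier lines.

Relaxed refutations model free calls to a SAT solver (Beyersdorff et al. 2020). They simulate the core procedure of the solver CAQE (Böhm and Beyersdorff 2026).

True formulas have dual *term proofs* (Giunchiglia et al. 2006). Their lines are conjunctions of literals, their axioms imply the matrix, and their reductions remove existential literals.

## 3 Savitch Translations of Linear Programs

Throughout, $d\ge N$, so the query succeeds iff it has a derivation of length exactly $2^d$.

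Let $\mathrm{Step}(u,v)$ be a QBF that defines $\to$. Up to the direction in which the path is read, CKR put $P^0=\mathrm{Step}$ and
$$P^i(u,v)=\exists m\,\forall a\,\forall c\,\big[\big((a,c)=(u,m)\vee(a,c)=(m,v)\big)\Rightarrow P^{i-1}(a,c)\big].$$
The *copying translation* $\mathrm{Copy}_d$ is $P^d(\top,q)$, prenexed in this order and converted to CNF with additional innermost existential variables.

For the second translation, we let the compiler attach auxiliary bits to each atom.

**Definition 3.** An *encoding* $E$ of depth $d$ consists of a circuit $\mathrm{tag}(r,x)$ with $K\ge0$ outputs and a QBF $\mathrm{Step}(u,v)$. The free variables $u,v$ range over *states* $(x,g)\in\{0,1\}^{N+K}$. Write $\langle x\rangle_r=(x,\mathrm{tag}(r,x))$. We require:

1. if $x\to y$ and $0\le r<2^d$, then $\mathrm{Step}(\langle x\rangle_r,\langle y\rangle_{r+1})$ is true;
2. if $\mathrm{Step}((x,g),(y,g'))$ is true, then $x\to y$.

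The *start* and *end* states are $\langle\top\rangle_0$ and $\langle q\rangle_{2^d}$. The encoding is *plain* if $K=0$.

Lower strata can be evaluated in polynomial space, so every program has plain encodings of polynomial size.

**Definition 4.** The *selector translation* $\mathrm{Sel}(E)$ has the prefix
$$\exists u_0v_0m_0\ \forall b_1\ \exists u_1v_1m_1\ \forall b_2\ \cdots\ \forall b_d\ \exists u_dv_d,$$
followed by the prefix of $\mathrm{Step}$. Its matrix consists of:

- unit clauses setting $u_0$ to the start state and $v_0$ to the end state;
- three-literal *copy clauses* stating, bit by bit, that $(u_i,v_i)$ equals $(u_{i-1},m_{i-1})$ if $b_i=0$ and $(m_{i-1},v_{i-1})$ if $b_i=1$;
- the matrix of $\mathrm{Step}(u_d,v_d)$.

The formula is true iff $2^d$ steps lead from the start state to the end state, that is, iff the query succeeds. We call the bits of $u_i,v_i,m_i$ *state variables of level $i$*, the $b_i$ *selectors*, and the bound variables of $\mathrm{Step}$ *local*.

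**Times.** An *address* is an assignment $b\in\{0,1\}^d$ to the selectors. We read addresses and their prefixes as binary numbers. A prefix $p$ of length $i$ has the interval
$$I(p)=[\,p\,2^{d-i},\ (p+1)\,2^{d-i}\,].$$
Write $b|i$ for the prefix of $b$ of length $i$. Under $b$, the *time* of a variable in $u_i$, $m_i$ or $v_i$ is, respectively, the left end, midpoint or right end of $I(b|i)$. Local variables have time $b+\frac12$. Changing $b_i$ affects only the times of local variables and of variables of level at least $i$, and these times stay in $I(b|i-1)$.

**Good plays.** For each true instance $\mathrm{Step}(s,t)$, fix a winning existential strategy. A *good play* is an assignment to the local variables that follows this strategy. We use two facts.

- **(P1)** If all local literals of a line are universal, some good play falsifies them.
- **(P2)** Suppose $C$ is obtained by reducing a local literal from $C'$, and a good play falsifies the local literals of $C$. Then some good play falsifies those of $C'$.

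For (P2), set the reduced variable as required and keep the other universal values. Only existential variables after it can change, and $C$ has none.

## 4 Lower Bounds for the Direct Translations

The first theorem holds for every program and database.

**Theorem 1.**

(a) If the query fails, every relaxed refutation of $\mathrm{Copy}_d$ has at least $2^N-1$ lines.

(b) If the shortest derivation has length $L$, every term proof of $\mathrm{Copy}_d$ or $\mathrm{Sel}(E)$ has at least $(L-1)/d$ lines.

It follows from a known lemma (Balabanov and Jiang 2012; Beyersdorff, Blinkhorn and Hinde 2019), whose proof we include.

**Lemma 2.** A relaxed refutation with $S$ lines gives a winning universal strategy that uses at most $S$ different moves in each block. The dual holds for term proofs.

*Proof.* At a universal block $U$, call a line *eligible* if it has no existential variable after $U$ and its literals before $U$ are false. The empty clause is eligible. Choose the first eligible line, falsify its literals in $U$, and set the rest of $U$ to 0. The move depends only on the line.

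A chosen line remains eligible. Hence the chosen position never increases, and the last chosen line is false at the end of the play.

Let $C$ be the first line that is false at the end. If $C$ came from $C\vee\ell$ by reduction, then $C\vee\ell$ was eligible at the block of $\ell$, so a line before $C$ would be false. Thus $C$ follows from the matrix and earlier lines, and the matrix is false. ∎

*Proof of Theorem 1.* (a) A winning strategy must answer the first midpoint $m$ with $(\top,m)$ or $(m,q)$. Two midpoints share an answer only if they are $\top$ and $q$. So the first universal block needs $2^N-1$ moves.

(b) Take the existential strategy given by a proof with $S$ lines, and play it against all $2^d$ choices of halves. The final pairs, read from left to right, give a derivation. Each of its atoms other than $\top$ and $q$ comes from a midpoint, so it has at most $dS+2$ distinct atoms. Hence $L\le dS+1$. ∎

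A selector has only two values, so the argument for (a) does not apply to $\mathrm{Sel}(E)$. Plain encodings are nevertheless weak. A *subcube* is a set of strings obtained by fixing some bits.

**Theorem 2.** Let the query fail, let $E$ be plain, and let $\Delta=2^{d-h}$ with $1\le h\le d$. Let $G$ and $B$ be sets of atoms such that:

- every atom of $G$ is reachable from $\top$ within $\Delta$ steps;
- $q\in B$, and any two atoms of $B$ are reachable from each other within $\Delta$ steps.

Let $\kappa$ be the least number of subcubes disjoint from $B$ that cover $G$. Then every relaxed refutation of $\mathrm{Sel}(E)$ has at least $\min\{2^h,\ \kappa/(d(d+1))\}$ lines.

*Proof.* Suppose the refutation has $S<\kappa/(d(d+1))$ lines. For a line $C$, an address $b$ and an integer $0<\tau<2^d$, let $Q(C,b,\tau)$ be the set of states that falsify all literals of $C$ of time $\tau$. It is empty or a subcube.

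If any vectors have time $\tau$, they are $m_i,u_{i+1},\dots,u_j$ or $m_i,v_{i+1},\dots,v_j$ for some $0\le i<j\le d$. So each line gives at most $d(d+1)$ proper subcubes. We can therefore fix $x\in G$ such that every $Q(C,b,\tau)$ containing $x$ meets $B$.

Call $[k\Delta,(k+1)\Delta)$ *segment $k$*. We walk backwards through the refutation, maintaining a line $C$, an address $b$, a number $k$, and a sequence $X_0=\top,X_1,\dots,X_{2^d}=q$ such that:

1. $X_{j\Delta}=x$ for $1\le j\le k$, and $X_{j\Delta}\in B$ for $j>k$;
2. $X_\tau\to X_{\tau+1}$ for every $\tau$ outside segment $k$;
3. $b$ lies outside segment $k$;
4. $C$ is false under the assignment formed by $b$, the state $X_\tau$ for the state variables of each time $\tau$, and some good play for $(X_b,X_{b+1})$.

Start with $C=\Box$, $b=0$ and $k=2^h-1$. The initial sequence reaches $x$ in segment 0 and stays there until its last entry.

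The assignment in condition 4 satisfies the matrix, so $C$ is not an axiom. If $C$ was inferred propositionally, some earlier line is false, and we move to it. If $C$ was obtained by reducing a local literal, we move to the premise by (P2).

Suppose $C$ was obtained from $C'$ by reducing a literal of $b_i$. Set $b_i$ so as to falsify this literal, giving an address $b'$. The state variables of $C'$ have level below $i$ and keep their times. Its local literals are handled by (P1). If $b'$ is outside segment $k$, we move to $(C',b')$.

Otherwise the segment of the address has changed, so $i\le h$. All state variables of $C'$ then have times divisible by $\Delta$. If $k\ge1$, the set $Q(C',b',k\Delta)$ contains $x$, and so contains some $y\in B$. Set $X_{k\Delta}=y$, fill segment $k$ with a path from $y$ to $X_{(k+1)\Delta}$, and decrease $k$ by one. All four conditions now hold for $(C',b')$.

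The walk is finite, and it can stop only when $k=0$. It therefore visits at least $2^h$ lines. ∎

**Example 1.** Let `eq` and `neq` test equality and inequality of unary relations, and consider:

```
p(R,S) :- eq(R,S).
p(R,S) :- neq(R,S), neq(R1,S1), p(R1,S1).
```

A query with unequal arguments fails. If $\top$ is coded with empty arguments and a flag bit, then "$R=S$" is a countermodel given by $2n$ binary clauses.

Let $G$ and $B$ be the atoms with equal and unequal arguments, and let $\Delta=1$. A subcube with two members of $G$ meets $B$, so $\kappa=2^n$. Every plain encoding needs $2^n/(d(d+1))$ lines. ∎

**Example 2.** Take the Graph Recoloring program of CKR with a palette of three colors, on a cycle with $6\ell$ vertices, $\ell$ even. Along each edge the color changes by $+1$ or $-1$ modulo 3. A recoloring step exchanges two adjacent opposite signs, so it preserves their sum (see Cereceda et al. 2011).

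For $z\in\{0,1\}^\ell$, let $c_z$ color the $j$-th group of six vertices $012012$ if $z_j=1$ and $010101$ otherwise. Its sum is six times the weight of $z$. Colorings $c_z$ of equal weight are joined by $O(\ell^2)$ exchanges.

Let the target have weight $\ell/2$ and the query weight $\ell/2+1$. Let $G$ and $B$ consist of the atoms `recolorable`$(c_z)$ of these two weights. The strings $z$ whose atoms lie in a given subcube form a subcube. If it has two strings of weight $\ell/2$, it has one of weight $\ell/2+1$. Hence $\kappa\ge\binom{\ell}{\ell/2}$, and every plain encoding of polynomial depth needs $2^{\Omega(\ell)}$ lines. ∎

## 5 From Refutations to Models

Auxiliary bits can overcome these examples, as Section 6 shows. Our main theorem limits what any choice of them can achieve.

**Theorem 3.** Let $E$ be an encoding of depth $d\ge N$, and let $\mathrm{Sel}(E)$ have a QU-resolution refutation with $S$ lines. Then there is a staged model in which every $M_r$ is defined by a circuit of size $O(dS+|\mathrm{tag}|)$. This circuit is computable in polynomial time from $E$, the refutation and $r$.

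In particular, some countermodel has a circuit of this size. If $d=N+k$, a uniformly random $r<2^d$ gives a countermodel with probability greater than $1-2^{-k}$.

The idea is to cut the derivation at time $r$ and place a state $s$ there. Two players walk from $\Box$ to an axiom. The first assigns the pivots earlier than $r$, the second assigns those later than $r$, and $s$ supplies the rest. We accept $s$ if the first player can force an axiom later than $r$. The game has exponentially many positions, because the address changes during the walk. We show that it has only $O(dS)$ essentially different ones.

### 5.1 Construction of the Circuits

Give each axiom a time under an address $b$. The unit clauses for $u_0$ have time $-\frac12$, and those for $v_0$ have time $2^d+\frac12$. A copy clause for $b_i$ has the time of its variable of level $i$. A clause of $\mathrm{Step}$ has time $b+\frac12$.

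Fix an integer $r$ with $-1\le r\le 2^d+1$ and a state $s$. We define a bit $V(C,b)=V_r^s(C,b)$ for every line $C$ and address $b$. If $C$ is a resolvent, $C_a$ denotes the premise whose pivot literal is false when the pivot has value $a$.

1. **Axiom.** $V(C,b)=1$ iff the time of $C$ is greater than $r$.

2. **State or local pivot**, of time $\tau$ under $b$.
   - If $\tau<r$, take $V(C_0,b)\vee V(C_1,b)$.
   - If $\tau>r$, take $V(C_0,b)\wedge V(C_1,b)$.
   - If $\tau=r$, the pivot is a state variable. Take $V(C_a,b)$, where $a$ is the corresponding bit of $s$.

3. **Selector pivot $b_i$.** Let $b^a$ be $b$ with bit $i$ set to $a$.
   - If $I(b|i-1)$ lies strictly below $r$, take $V(C_0,b^0)\vee V(C_1,b^1)$.
   - If it lies strictly above $r$, take $V(C_0,b^0)\wedge V(C_1,b^1)$.
   - If it contains $r$, take $V(C_a,b)$, where $a$ is bit $i$ of $b$.

4. **Reduction of a local literal** from $C'$. Take $V(C',b)$.

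5. **Reduction of a literal of $b_i$** from $C'$. Take $V(C',b')$. Here $b'$ agrees with $b$ before position $i$. From position $i$ on, it falsifies the selector literals of $C'$ and is 0 elsewhere.

The reset in rule 5 is essential. It discards the later address bits, and it does so in the same way for every $r$.

For $0\le r\le2^d$, the *view* of $b$ is its shortest prefix whose interval omits $r$, or $b$ itself if there is none.

**Lemma 3.** For $0\le r\le 2^d$, the value $V_r^s(C,b)$ depends on $b$ only through its view. The function $s\mapsto V_r^s(\Box,0)$ has a circuit of size $O(dS)$, computable in polynomial time.

*Proof.* Let $b$ have view $p$, of length $k$. We check that $C$ and $p$ determine which case of the definition applies and the views of the addresses it refers to.

The time of a variable of level at most $k$ is determined by $p$. If $k=d$, so is the time of a local variable. If $k<d$, all remaining times lie in $I(p)$, which is strictly on one side of $r$. This settles rules 1 and 2, and rule 4 is immediate.

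In rule 3 with $i\le k$, the interval $I(b|i-1)$ contains $r$, and bit $i$ is part of $p$. With $i>k$, that interval lies in $I(p)$, and both $b^0$ and $b^1$ have view $p$.

In rule 5 with $i\le k$, the whole of $b'$ is determined by $p$ and $C'$. With $i>k$, the address $b'$ has view $p$.

The first claim follows by induction on the lines. At most two prefixes of each length have intervals containing $r$, and every view extends such a prefix by one bit. So there are at most $4d$ views. Each pair of a line and a view costs a constant number of gates. ∎

### 5.2 Consecutive Cuts

**Lemma 4.** Let $-1\le r\le2^d$, and let $s,t$ be states such that:

- $\mathrm{Step}(s,t)$ is true, if $0\le r<2^d$;
- $t$ is the start state, if $r=-1$;
- $s$ is the end state, if $r=2^d$.

Then $V_r^s(\Box,0)\le V_{r+1}^t(\Box,0)$.

*Proof.* Write $V=V_r^s$ and $V'=V_{r+1}^t$. Call a pair $(C,b)$ *falsified* if:

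- $b$ falsifies the selector literals of $C$;
- $s$ falsifies its state literals of time $r$, and $t$ those of time $r+1$;
- if $b=r$, some good play for $(s,t)$ falsifies its local literals.

The pair $(\Box,0)$ is falsified. We prove $V(C,b)\le V'(C,b)$ for every falsified pair, by induction on the lines.

*Axiom.* The inequality can fail only if the time of $C$ lies in $(r,r+1]$. We show that no such axiom is falsified.

- Let $C$ be a copy clause of time $r+1$. Since $b$ falsifies its selector literal, both its state variables have time $r+1$. They stand for the same bit of $t$ and occur with opposite signs, so one literal is true.
- Let $C$ be a clause of $\mathrm{Step}$. Then $b=r$, and $s$, $t$ and any good play satisfy $C$.
- Let $C$ be a unit clause for $u_0$ or $v_0$. Then $r=-1$ or $r=2^d$, respectively, and $C$ is satisfied by $t$ or $s$.

*State or local pivot of time $\tau$.* If $\tau\notin[r,r+1]$, both premises are falsified with $b$, and $V$ and $V'$ apply the same monotone connective to them.

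Otherwise $s$, $t$ or the good play gives the pivot a value $a$, and $(C_a,b)$ is falsified. Since $\tau\ge r$, the value $V(C,b)$ is a conjunction or selects $C_a$. Since $\tau\le r+1$, the value $V'(C,b)$ is a disjunction or selects $C_a$. Hence
$$V(C,b)\le V(C_a,b)\le V'(C_a,b)\le V'(C,b).\tag{1}$$

*Selector pivot $b_i$.* Let $I=I(b|i-1)$. Suppose first that $I$ is disjoint from $[r,r+1]$. Changing bit $i$ moves times only within $I$, and neither $b^0$ nor $b^1$ equals $r$. So $(C_0,b^0)$ and $(C_1,b^1)$ are falsified, and $V$ and $V'$ apply the same connective to them.

If $I$ meets $[r,r+1]$, it is neither strictly below $r$ nor strictly above $r+1$. Let $a$ be bit $i$ of $b$. Then $(C_a,b)$ is falsified, and (1) holds again.

*Reduction from $C'$.* For a local literal, $(C',b)$ is falsified by (P2). For a literal of $b_i$, the state variables of $C'$ have level below $i$ and keep their times, and its local literals are universal. So $(C',b')$ is falsified by (P1). In both cases $V$ and $V'$ refer to the same pair. ∎

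*Proof of Theorem 3.* Put
$$M_r=\{x : V_r^{\langle x\rangle_r}(\Box,0)=1\}.$$
Every axiom has a time strictly between $-1$ and $2^d+1$. So $V_{-1}$ is constantly 1 and $V_{2^d+1}$ is constantly 0. Lemma 4 with $r=-1$ gives $\top\in M_0$, and with $r=2^d$ it gives $q\notin M_{2^d}$.

If $x\to y$ and $0\le r<2^d$, then $\mathrm{Step}(\langle x\rangle_r,\langle y\rangle_{r+1})$ is true. By Lemma 4, $x\in M_r$ implies $y\in M_{r+1}$. Thus the sets form a staged model. Lemma 3 gives the circuits, and Lemma 1 gives the countermodels. ∎

## 6 From Models to Refutations

In this section we assume a circuit $T$ such that $x\to y$ iff $T(x,y,w)=1$ for some $w$. A polynomial-size $T$ exists when the lower strata are non-recursive and have no existential predicate variables, as in the recoloring program.

**Definition 5.** A *definitional encoding* is given by a circuit $\mathrm{tag}$ and a circuit on inputs $r\in\{0,1\}^d,x,y,w$. The latter contains $T(x,y,w)$, $\mathrm{tag}(r,x)$, $\mathrm{tag}(r+1,y)$ and any further gates. The formula $\mathrm{Step}((x,g),(y,g'))$ quantifies $r$, $w$ and the gates existentially. Its clauses define the gates and assert
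$$T(x,y,w),\qquad g=\mathrm{tag}(r,x),\qquad g'=\mathrm{tag}(r+1,y).$$

Both requirements of Definition 3 hold by construction.

**Definition 6.** A *certified staged model* is a circuit $J(r,x)$ with $J(0,\top)=1$ and $J(2^d,q)=0$, together with an extended-resolution proof of
$$J(r,x)\wedge T(x,y,w)\Rightarrow J(r+1,y)\qquad(r\in\{0,1\}^d).\tag{2}$$

A circuit countermodel with a proof of its closure is the special case where $J$ ignores $r$.

**Theorem 4.** Given $T$ and $d$, each of the following objects can be transformed into the others in time polynomial in its size, $|T|$ and $d$:

(i) a certified staged model;

(ii) a definitional encoding $E$ with a Q-resolution refutation of $\mathrm{Sel}(E)$;

(iii) a definitional encoding $E$ with a QU-resolution refutation of $\mathrm{Sel}(E)$.

We build refutations from summaries of $2^j$ steps. Such summaries are used in model checking under the name *transition power abstractions* (Blicha et al. 2022). Below, deriving a clause means deriving it or a subclause.

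**Lemma 5.** Let $\mathrm{Step}$ have no universal variables. Let $\Sigma_0,\dots,\Sigma_d$ be CNFs on pairs of states such that:

- the matrix of $\mathrm{Step}(u,v)$ implies $\Sigma_0(u,v)$;
- $\Sigma_j(u,m)\wedge\Sigma_j(m,v)$ implies $\Sigma_{j+1}(u,v)$;
- $\Sigma_d$ is false on the start and end states.

Then $\mathrm{Sel}(E)$ has a relaxed refutation of size polynomial in these data. Given resolution derivations of all the implied clauses, one obtains a Q-resolution refutation in polynomial time.

*Proof.* We derive $\Sigma_{d-i}(u_i,v_i)$ for $i=d,\dots,0$. The case $i=d$ is the first assumption.

Take a clause of $\Sigma_{d-i}(u_i,v_i)$ and resolve each of its literals with a copy clause for $b_i=0$. This gives the same clause on $(u_{i-1},m_{i-1})$ with the extra literal $b_i$, which can be reduced. The copy clauses for $b_i=1$ give the clause on $(m_{i-1},v_{i-1})$. The second assumption now yields $\Sigma_{d-i+1}(u_{i-1},v_{i-1})$.

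Finally, the unit clauses refute a clause of $\Sigma_d(u_0,v_0)$. ∎

*Proof of Theorem 4.* (i) to (ii). Take $\mathrm{tag}=J$, and let the further gates be the extension variables in the proof of (2). That proof becomes a resolution derivation of $\neg g\vee g'$ from the matrix of $\mathrm{Step}$. Apply Lemma 5 with every $\Sigma_j$ equal to this one clause.

(ii) to (iii) is immediate.

(iii) to (i). Let $J(r,x)$ be a circuit for the polynomial-time test "$x\in M_r$" of Theorem 3. It remains to produce a proof of (2).

We use a theorem of Cook (1975) and Buss (1986). If the theory $S^1_2$ proves that a polynomial-time predicate always holds, then its propositional translations have extended-resolution proofs constructible in polynomial time.

Define $V$ by the table of lines and views from Lemma 3. This is a polynomial-time function. The case analysis of that lemma uses only comparisons of binary numbers and shows that $V$ satisfies rules 1–5.

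Since $\mathrm{Step}$ has no universal variables, a good play is a single satisfying assignment. With this assignment as a parameter, being falsified is a polynomial-time predicate. The proof of Lemma 4 is then an induction on the number of lines, whose hypothesis is a polynomial-time predicate universally quantified over addresses. This is $\Pi^b_1$ length induction, which is available in $S^1_2$.

Translate Lemma 4 and substitute the given formula and refutation. For the states and the good play, substitute the values computed by the circuit of $E$ on $(r,x,y,w)$. These satisfy the gate definitions and the tag equalities by construction, so the only remaining hypothesis is $T(x,y,w)$. The result is a proof of (2). ∎

The encoding in (ii) depends on the model. A compiler can leave that choice to the solver.

**Corollary 1.** Given $T$, $d$ and a bound $s$, one can construct in time $\mathrm{poly}(|T|,d,s)$ a QBF that is true iff the query succeeds. It has a Q-resolution refutation of size $\mathrm{poly}(|T|,d,s)$ whenever a certified staged model of size at most $s$ exists.

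*Proof.* Consider definitional encodings with one tag bit, forced to be 1 at $(0,\top)$ and 0 at $(2^d,q)$. Elsewhere the tag is computed by $s'$ NAND gates, and there are $s'$ further NAND gates. For a suitable polynomial $s'$, the proof of Theorem 4 gives a short refutation for one such encoding. These encodings differ only in their wiring.

Add outermost universal variables that name the inputs of each gate in binary. Include the defining clauses for every possible name, each extended by the literals saying that this name was not chosen. Every assignment to the new variables leaves some $\mathrm{Sel}(E)$, so the formula has the right truth value.

A refutation of one $\mathrm{Sel}(E)$ lifts to the whole formula. The added literals are all false under one assignment, so they create no tautologies. They block no reductions, and they are themselves reduced at the end. ∎

## 7 Beyond Resolution

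Many stronger calculi, including long-distance Q-resolution, turn a refutation into a winning strategy of polynomial circuit size (Beyersdorff, Chew and Janota 2019). This property alone gives a weaker form of Theorem 3.

**Theorem 5.** Suppose the universal player wins $\mathrm{Copy}_d$ or $\mathrm{Sel}(E)$ with a strategy computed by a circuit of size $s$. Then there is a countermodel $\{x:\exists z\,\forall z'\,F(x,z,z')\}$, where $F$ is a circuit of size polynomial in $s$, the formula and the tag circuit.

*Proof.* Consider plays that follow the strategy, in which the existential player chooses arbitrary midpoints and sets all endpoints correctly. In either translation the strategy picks one half at each level. Let $\Sigma_j$ be the set of pairs of states that are *not* reached in any such play with $j$ levels remaining. Membership in $\Sigma_j$ is a universal statement about midpoints.

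Since the strategy wins, $\Sigma_0$ contains every true step. The pair of start and end states is not in $\Sigma_d$. Moreover $\Sigma_j\circ\Sigma_j\subseteq\Sigma_{j+1}$, because if a pair is reached, then for every midpoint one of its halves is reached.

For $r=2^{j_1}+\dots+2^{j_k}$ with $j_1>\dots>j_k$, put
$$M_r=\{x:(\langle\top\rangle_0,\langle x\rangle_r)\in\Sigma_{j_1}\circ\dots\circ\Sigma_{j_k}\}.$$
Composition is read from left to right, the empty composition is the identity, and tags are empty for $\mathrm{Copy}_d$. Appending $\Sigma_0$ and merging equal factors performs the carries of $r+1$. So these sets form a staged model, and each has the required form. Apply Lemma 1. ∎

The dyadic chains in this proof come from the metrization theorem of Birkhoff (1936) and Kakutani (1936).

The next theorem shows that Theorem 3 cannot give circuits of bounded depth. Under a hardness assumption, it also cannot be extended to relaxed refutations.

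**Theorem 6.** There is a fixed stratified linear second-order program, with plain encodings $E$ of depth $N$ and polynomial size, for which the following hold.

(a) On one family of databases, $\mathrm{Sel}(E)$ has polynomial-size Q-resolution refutations, while for each fixed $k$, depth-$k$ circuits for countermodels have size $2^{n^{\Omega(1/k)}}$.

(b) Suppose some two disjoint NP sets cannot be separated by polynomial-size circuits. Then on another family, $\mathrm{Sel}(E)$ has polynomial-size relaxed refutations and winning strategies, while countermodels do not have polynomial-size circuits.

The proof is in Appendix A. By part (a) and Example 1, the size of refutations of plain translations is incomparable with the size of CNF countermodels, the certificates produced by methods such as IC3 (Bradley 2011).

## 8 Future Work: Long-Distance Resolution and Implementation

The main open question is whether Theorem 3 holds for long-distance Q-resolution. A merged selector literal makes the address depend on pivots that the walk has not yet visited, and our construction does not handle this. Theorem 6(b) does not settle the question, since it uses relaxed refutations.

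For an implementation based on QU-resolution, the results favor selectors over universal copies, and they show that auxiliary state bits can be necessary. Among definitional encodings, Theorem 4 identifies the best such bits with staged models. It would be useful to find classes of linear programs for which these models can be read from the rules.

## References

Balabanov, V. and Jiang, J.-H. R. 2012. Unified QBF certification and its applications. *Formal Methods in System Design* 41(1).

Beyersdorff, O., Blinkhorn, J. and Hinde, L. 2019. Size, cost, and capacity: a semantic technique for hard random QBFs. *Logical Methods in Computer Science* 15(1).

Beyersdorff, O., Chew, L. and Janota, M. 2019. New resolution-based QBF calculi and their proof complexity. *ACM Transactions on Computation Theory* 11(4).

Beyersdorff, O., Chew, L., Mahajan, M. and Shukla, A. 2017. Feasible interpolation for QBF resolution calculi. *Logical Methods in Computer Science* 13(2).

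Beyersdorff, O., Hinde, L. and Pich, J. 2020. Reasons for hardness in QBF proof systems. *ACM Transactions on Computation Theory* 12(2).

Birkhoff, G. 1936. A note on topological groups. *Compositio Mathematica* 3.

Blicha, M., Fedyukovich, G., Hyvärinen, A. E. J. and Sharygina, N. 2022. Transition power abstractions for deep counterexample detection. In *TACAS*.

Böhm, B. and Beyersdorff, O. 2026. Towards understanding the complexity of CAQE: a proof-theoretic analysis of its core procedure. arXiv:2611.19613.

Bradley, A. R. 2011. SAT-based model checking without unrolling. In *VMCAI*.

Buss, S. R. 1986. *Bounded Arithmetic*. Bibliopolis.

Cashmore, M., Fox, M. and Giunchiglia, E. 2012. Planning as quantified Boolean formula. In *ECAI*.

Cereceda, L., van den Heuvel, J. and Johnson, M. 2011. Finding paths between 3-colorings. *Journal of Graph Theory* 67(1).

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in Higher-Order Datalog. arXiv:2507.20251.

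Charalambidis, A., Kostopoulos, B. and Rondogiannis, P. 2026. From time to space: the impact of linearity in Higher-Order Datalog. arXiv:2606.02394.

Cook, S. A. 1975. Feasibly constructive proofs and the propositional calculus. In *STOC*.

Giunchiglia, E., Narizzano, M. and Tacchella, A. 2006. Clause/term resolution and learning in the evaluation of quantified Boolean formulas. *Journal of Artificial Intelligence Research* 26.

Håstad, J. 2014. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing* 43(5).

Henzinger, T. A., Jhala, R., Majumdar, R. and McMillan, K. L. 2004. Abstractions from proofs. In *POPL*.

Jussila, T. and Biere, A. 2007. Compressing BMC encodings with QBF. *Electronic Notes in Theoretical Computer Science* 174(3).

Kakutani, S. 1936. Über die Metrisation der topologischen Gruppen. *Proceedings of the Imperial Academy* 12.

Kleine Büning, H., Karpinski, M. and Flögel, A. 1995. Resolution for quantified Boolean formulas. *Information and Computation* 117(1).

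Krajíček, J. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic* 62(2).

McMillan, K. L. 2003. Interpolation and SAT-based model checking. In *CAV*.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3).

Pudlák, P. and Thapen, N. 2026. Quantified propositional calculi and narrow implicit proofs. arXiv:2606.10535.

Rintanen, J. 2001. Partial implicit unfolding in the Davis–Putnam procedure for quantified Boolean formulae. In *LPAR*.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2).

Stockmeyer, L. J. and Meyer, A. R. 1973. Word problems requiring exponential time. In *STOC*.

Van Gelder, A. 2012. Contributions to the theory of practical quantified Boolean formula solving. In *CP*.

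## Appendix A Proofs of Section 7

We prove Theorem 6 with the following program, where `I` and `J` abbreviate pairs of individual variables and `Y`, `H`, `H1`, `H2` are unary relations.

```
p(I,Y,H)  :- bottom(I).
p(J,Y,H2) :- next(I,J), link(I,Y,H1,H2), p(I,Y,H1).
q         :- top(I), p(I,Y,H).
```

Put $D=n^2+1$. The database numbers the pairs of constants as *layers* $1,\dots,D-1$, and records their parities. It also lists the clauses of two 3-CNFs $R_0(Y,W)$ and $R_1(Y,W)$ on $n$-bit vectors. The predicate `link` holds iff $R_{I\bmod2}(Y,H_1\oplus H_2)$ is true. This is a first-order condition, so non-recursive rules in lower strata define it.

We use only databases for which the sets $A_a=\{Y:\exists W\,R_a(Y,W)\}$, $a\in\{0,1\}$, are disjoint. The second rule preserves $Y$, so it cannot be applied twice in succession, and the query fails.

Code `p(i,Y,H)` by $(i,Y,H)$, the atom $\top$ by $(0,0,0)$, and $q$ by $(D,0,0)$. Write $\lambda(x)$ for the first component of $x$. Then $d=N=2n+O(\log n)$, and we take $n$ large enough that $D>2d+2$.

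Once $\lambda(x)$ and $\lambda(y)$ are fixed, the condition $x\to y$ is a CNF of bounded width. Guarding its clauses by the layer bits gives a polynomial-size $\mathrm{Step}$ without local variables.

### A.1 Short Refutations

Let $\Sigma_j(x,y)$ be the conjunction of three conditions, written as a CNF in the same way:

1. if $\lambda(x)=0$, then $\lambda(y)\le j+1$;
2. if $\lambda(y)=D$, then $\lambda(x)\ge D-j-1$;
3. if $\lambda(x)\ne0$ and $\lambda(y)\ne D$, then $x\to y$.

Every step satisfies $\Sigma_0$, and $\Sigma_d(\top,q)$ is false. Suppose $\Sigma_j(x,m)$ and $\Sigma_j(m,y)$ hold, with $j<d$. We check $\Sigma_{j+1}(x,y)$.

For condition 1, let $\lambda(x)=0$, so that $\lambda(m)\le j+1$. If $\lambda(m)=0$, then $\lambda(y)\le j+1$. Otherwise condition 2 for $(m,y)$ excludes $\lambda(y)=D$. Hence $m\to y$ and $\lambda(y)\le j+2$. Condition 2 is symmetric.

For condition 3, let $\lambda(x)\ne0$ and $\lambda(y)\ne D$. No step enters layer 0 or leaves layer $D$, so condition 3 for the two halves excludes $\lambda(m)\in\{0,D\}$. Thus $x\to m\to y$. These steps cannot both apply the second rule, so one of them is an equality, and $x\to y$.

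Lemma 5 now gives relaxed refutations of polynomial size. The universal player wins by always choosing a half that violates its summary, which a polynomial-size circuit can do.

For part (a), let $R_a$ state that $W$ lists the prefix parities of $Y$ and ends with $a$. Every clause of $\mathrm{Step}$ and $\Sigma_j$ then involves only layer bits and at most two consecutive positions of the vectors.

To derive an implied clause, assign its literals false. Refute the remaining clauses by eliminating the variables position by position, and the layer bits last. Each elimination involves $O(\log n)$ variables and produces polynomially many clauses. Restoring the assigned literals gives the derivation. By Lemma 5, there are Q-resolution refutations of polynomial size.

### A.2 Large Countermodels

Let $M$ be a countermodel, and let $\mu_0,\mu_1$ be distributions on $A_0,A_1$. Let $\pi_i^a$ be the probability that $(i,Y,H)\in M$ when $Y$ is drawn from $\mu_a$ and $H$ is uniform. Superscripts are read modulo 2.

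The first and third rules give $\pi_1^a=1$ and $\pi_{D-1}^a=0$. For $Y\in A_{i\bmod 2}$ with witness $W$, the bijection $H\mapsto H\oplus W$ follows the second rule. Hence $\pi_i^i\le\pi_{i+1}^i$, and
$$1=\sum_{i=1}^{D-2}\big(\pi_i^i-\pi_{i+1}^{i+1}\big)\le\sum_{i=1}^{D-2}\big(\pi_{i+1}^{i}-\pi_{i+1}^{i+1}\big).$$
So $|\pi_i^0-\pi_i^1|\ge1/D$ for some $i$. Fixing this $i$ and a suitable $H$ turns a circuit for $M$ into a circuit, no larger and no deeper, that distinguishes $\mu_0$ from $\mu_1$ with advantage $1/D$.

For (a), take the uniform distributions on even and odd strings. A depth-$k$ circuit of size $s$ has correlation at most $2^{-\Omega(n/(\log s)^{k-1})}$ with parity (Håstad 2014). Hence $s\ge2^{n^{\Omega(1/k)}}$.

For (b), let $R_0,R_1$ be 3-CNF verifiers for the inseparable sets, with inputs and witnesses padded to a common length $n$. Lengths at which either set is empty can be ignored. Suppose countermodels have polynomial-size circuits. Then every pair of distributions has a small distinguisher.

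By the minimax theorem, there is a distribution on small circuits $f$ such that
$$\mathbb{E}\,f(Y_0)-\mathbb{E}\,f(Y_1)\ge1/D\qquad\text{for all }Y_0\in A_0,\ Y_1\in A_1.$$
By Hoeffding's inequality and a union bound, some sample of $O(nD^2)$ of these circuits approximates the expectation within $1/(3D)$ on every input. Comparing its average with a fixed threshold separates $A_0$ from $A_1$ by a polynomial-size circuit, contrary to the assumption. ∎
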